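\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Financial Market Control under Unknown Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks how accurately a controller (e.g., a central bank) must know the behavior of momentum traders to prevent market manipulation. The market is the linear price-impact model of Ohashi (2022), with immediate price impact $\mu$. A deterministic control must return the price to its initial level and leave no profitable round trip to a long-lived speculator whose orders are unbounded. First, let the momentum coefficient lie in a known interval of width $\Delta$. A linear control succeeds if $\mu\Delta<4\pi/(3\sqrt3)$. Above this threshold, every control that is differentiable at the no-trade history fails. Nondifferentiable controls can do strictly better, but none succeeds if $\mu\Delta>3$. Second, let momentum traders respond to many past price changes, with an interval of width $\Delta_k$ at lag $k$. For differentiable controls the widths add linearly, and I obtain the exact threshold. For general controls they add in squares: an explicit control succeeds if $\mu^2\sum_k\Delta_k^2<2$, and no control succeeds if $\mu^2\sum_k\Delta_k^2>16$.
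\end{abstract}

\noindent\textit{JEL} Classification Numbers: G12, G18, C61

\section{Introduction}

This study concerns a controller who wants to prevent \textit{market manipulation} but does not know how strongly \textit{momentum traders} follow prices. Ohashi (2022) shows that the threat of intervention can deter speculators from igniting momentum. His control offsets the momentum traders' orders exactly, so it uses their coefficient $\beta$. However, only aggregate orders are public, and nobody trades on the equilibrium path. A successful controller therefore never observes any data on $\beta$. I ask how much the controller must know in advance.

I retain the pricing rule and the information structure of Ohashi (2022). The controller knows only a set of possible momentum rules, which may involve several past price changes. A control is any deterministic response to the public history. It \textit{protects} the set if, under every rule in the set, the price returns to its initial level once speculation stops and no round trip is profitable. As in Huberman and Stanzl (2004), round trips may have any length and size.

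Stabilizing the price alone requires no prior knowledge of $\beta$, because the controller can measure it after the speculator leaves. Deterrence is harder, because an active speculator can imitate any momentum rule. It is also unsafe simply to assume the largest possible $\beta$. A controller who offsets too much becomes a predictable contrarian, and the speculator exploits the controller instead.

There are three main results. Let $\mu$ denote the immediate price impact.

First, I obtain the exact threshold for controls that are differentiable at the no-trade history, for any compact set of summable momentum rules (Theorem \ref{T1}). This class includes every linear control, whatever its memory or time dependence. If the coefficient at lag $k$ lies in an interval of width $\Delta_k$, the threshold is
\[
\mu\sum_k c_k\Delta_k=1,\qquad c_k=\frac{2k+1}{2\pi k(k+1)}\cot\frac{\pi}{4k+2}.
\]
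For Ohashi's one-lag traders, it is $\mu\Delta=4\pi/(3\sqrt3)\approx2.418$. Neither the level of momentum nor the permanent price impact enters.

Second, general controls obey a different law (Theorem \ref{T2}). An explicit adaptive control succeeds if $\mu(\sum_k\Delta_k^2)^{1/2}<\sqrt2$, and every control fails if this quantity exceeds $4$. With $K$ equally uncertain lags, the tolerable error per lag is thus of order $1/K$ for differentiable controls and $1/\sqrt K$ for general controls.

Third, general controls have a strictly higher threshold even with one lag, but it is at most $\mu\Delta=3$ (Theorem \ref{T3}). Their advantage disappears if $\beta$ can move arbitrarily within its interval. The threshold is then exactly $\mu\Delta=\sqrt2$ for both classes (Proposition \ref{drift}).

Every control constructed in these results also makes no trade the unique pure-strategy Nash equilibrium (NE) outcome of Ohashi's game between two-period-lived speculators, with no intervention on the equilibrium path. The impossibility results use the long-lived speculator.

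To my knowledge, these are the first bounds on what a market controller must know about momentum. The momentum traders originate in De Long et al.\ (1990), and Ohashi (2011) studies the pricing rules that keep a large speculator from exploiting them. For a known price impact, the link between manipulation and positive definiteness is standard (Huberman and Stanzl, 2004; Alfonsi et al., 2012). Theorem \ref{T1} combines it with a conservation law of the kind introduced by Bode (1945).

In control theory, the related property is called passivity or positive realness. Anderson et al.\ (1990) characterize when one multiplicative filter makes a family of systems strictly positive real. Here, the controller acts additively and with a delay. It is also known that nonlinear feedback can outperform linear feedback when parameters are unknown. Rantzer (2021) bounds the $\ell^2$-gain for finite sets of systems. Ho (2026) finds the least worst-case peak of a scalar system with an unknown constant coefficient, which is finite for an interval of any width. Those criteria allow the controller to pay a cost while it learns. The present criterion allows the speculator no profit at all, and it limits the width for every control.

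\section{The Model}

There is one security, traded in periods $n=1,2,\ldots$. I measure prices as deviations from the initial price, so that $p_n=0$ for $n\le0$, and impose no bound on them. Speculators, momentum traders, and the controller simultaneously place real orders $y_n$, $\xi_n$, and $u_n$. All orders are executed at
\begin{equation}\label{price}
p_n=\lambda\sum_{j<n}q_j+\mu q_n,\qquad q_n=y_n+\xi_n+u_n,
\end{equation}
where $\lambda,\mu>0$ and $q_n=0$ for $n\le 0$. Let $d_n=p_n-p_{n-1}$.

\begin{assumption}\mbox{}
\begin{enumerate}
\item Momentum traders follow a \textup{rule} $b=(b_1,b_2,\ldots)$ and order $\xi^b_n=\sum_{k\ge1}b_kd_{n-k}$.
\item The controller knows $\lambda$, $\mu$, and a set $\B$ that contains $b$. Each coordinate $b_k$ is bounded on $\B$.
\item The controller's order $u_n$ is a function of $(p_1,\ldots,p_{n-1})$.
\end{enumerate}
\end{assumption}

The sum defining $\xi^b_n$ has finitely many nonzero terms. The traders of Ohashi (2022) follow the \textit{one-lag} rule $b=(\beta,0,0,\ldots)$. By Eq.\,(\ref{price}), past prices and past aggregate orders determine each other linearly, so the controller can use all public information.

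I call $(u_n)$ a \textit{control}. It is \textit{linear} if each $u_n$ is linear, and \textit{differentiable} if each $u_n$ is differentiable at the origin. A \textit{box} with center $b^0$ and widths $\Delta_k\ge0$ is the set
\[
\{b\mid |b_k-b^0_k|\le\Delta_k/2\text{ for each }k\}.
\]
For one-lag rules, I speak of an \textit{interval} with center $\beta^0$ and width $\Delta$.

It is convenient to describe a control by $m_n=\lambda\sum_{j<n}q_j+\mu u_n$, the price quote after the controller's order. Then,
\begin{equation}\label{sys}
p_n=m_n+\mu(\xi^b_n+y_n).
\end{equation}
The controller can make $m_n$ any function of past prices by ordering
\[
u_n=\frac{m_n-p_{n-1}-(\lambda-\mu)q_{n-1}}{\mu}.
\]
This correspondence preserves linearity and differentiability. Moreover, Eq.\,(\ref{sys}) is unchanged if $b$ is replaced with $b+b^0$ and $m_n$ with $m_n-\mu\xi^{b^0}_n$. Hence, in the proofs, I may translate $\B$ so that its center is zero.

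\subsection{Definitions of protection}

A \textit{plan} is a sequence $(y_n)$ with finitely many nonzero terms. It is a \textit{round trip} if $\sum_ny_n=0$, and its profit is then $-\sum_np_ny_n$.

\begin{definition}\label{def}
A control \textup{protects} $\B$ if, for each $b\in\B$, (i) $p_n\to0$ under each plan, and (ii) no round trip has a positive profit.
\end{definition}

Condition (i) is the price part of Ohashi's stabilization requirement. The cumulative order $Q_n=\sum_{j\le n}q_j$ satisfies $Q_n=(1-\lambda/\mu)Q_{n-1}+p_n/\mu$. Thus, (i) also gives $q_n\to0$ when $\lambda<2\mu$, which is the interior of his maximal set of pricing rules.\footnote{Condition (i) alone can be met for all one-lag rules at once. Let $m_n=-\mu\hat\beta d_{n-1}$, and reset $\hat\beta$ to $(p_n-m_n)/(\mu d_{n-1})$ after each period with $d_{n-1}\ne0$. After the speculator's last order, the price is nonzero at most once.}

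A \textit{path} is a finite sequence $p=(p_1,\ldots,p_N)$. For each path, let
\[
A=\sum_{n=1}^Np_n^2,\qquad S_k=\sum_{n=1}^Np_nd_{n-k},\qquad S=(S_1,S_2,\ldots).
\]
Under any rule and any control, the speculator can produce any path by solving Eq.\,(\ref{sys}) for $y_n$.\footnote{Letting the opponent choose the path is a standard device in minimax adaptive control. See Rantzer (2021).} The cost of doing so, multiplied by $\mu$, is
\begin{equation}\label{cost}
C^b(p):=\mu\sum_{n=1}^Np_ny_n=A-\sum_{n=1}^Nm_np_n-\mu\,b\cdot S.
\end{equation}

\begin{definition}\label{strict}
A control \textup{strictly protects} $\B$ if there is $\varepsilon>0$ such that $C^b(p)\ge\varepsilon A$ for each $b\in\B$ and each path $p$.
\end{definition}

I also consider the \textit{trading game} of Ohashi (2022), in pure strategies. Speculator $n$ observes the history, orders $a_n\in\{-1,0,1\}$ in period $n$, reverses this order in period $n+1$, and earns $a_n(p_{n+1}-p_n)$. Thus, $y_n=a_n-a_{n-1}$ with $a_0=0$.

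\begin{proposition}\label{P1}\mbox{}
\begin{enumerate}
\item If a control protects $\B$, then $C^b(p)\ge0$ for each $b\in\B$ and each path $p$. Moreover, the control places no order before the price first moves.
\item If a control strictly protects $\B$, then it protects $\B$, and no trade is the unique NE outcome of the trading game for each $b\in\B$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let the speculator produce $p$, ending with position $a$. Fix a positive integer $J$. By (i), if the speculator now waits, there is a later period in which the price would be within $1/J$ of zero. Let the speculator order $-a/J$ in that period. Because $m_n$ and $\xi^b_n$ depend only on earlier prices, the execution price is within $(1+\mu|a|)/J$ of zero. Taking this step $J$ times completes a round trip. By (ii),
\[
\sum_{n=1}^Np_ny_n+\frac{|a|(1+\mu|a|)}{J}\ge0.
\]
Letting $J\to\infty$ gives $C^b(p)\ge0$. For $p=(0,\ldots,0,x)$, this reads $x^2-m_N(0)x\ge0$ for all $x$. Hence, $m_N(0)=0$ and $u_N(0)=0$.

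2. Under a plan, $\sum_{n\le N}p_ny_n$ is nonnegative and eventually constant. Hence, (ii) holds and $\sum_np_n^2<\infty$, which gives (i). In the trading game, a unilateral deviation from the profile in which everybody always chooses $0$ is a round trip, so this profile is an NE. In any NE, each payoff is nonnegative, because $a_n=0$ is available. Summation by parts yields, for each $N$,
\[
0\le\sum_{n<N}a_n(p_{n+1}-p_n)=a_Np_N-\sum_{n\le N}p_ny_n\le|p_N|-\frac{\varepsilon}{\mu}\sum_{n\le N}p_n^2.
\]
Thus, $|p_N|\le\mu/\varepsilon$, so $\sum_np_n^2<\infty$ and $p_N\to0$. The same inequality then forces $p_n=0$ for all $n$. By part 1 and Eq.\,(\ref{sys}), all $y_n$, and hence all $a_n$, are zero.
\end{proof}

\section{The Results with Differentiable Controls}

This section determines how much uncertainty a differentiable control can tolerate.

Write $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\theta)\,d\theta$. For a path $p$ and a rule $b\in\ell^1$, let
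\[
P(\theta)=\sum_{n=1}^Np_ne^{in\theta},\qquad g_k(\theta)=\cos k\theta-\cos(k+1)\theta,\qquad f_b=\sum_kb_kg_k.
\]
Because $\sum_{n\le N}p_np_{n-k}=\langle|P|^2\cos k\theta\rangle$, we have
\begin{equation}\label{fourier}
A=\langle|P|^2\rangle,\qquad S_k=\langle g_k|P|^2\rangle,\qquad b\cdot S=\langle f_b|P|^2\rangle.
\end{equation}
Consider the linear control $m_n=-\sum_{j=1}^J\phi_jp_{n-j}$. Eq.\,(\ref{cost}) becomes
\begin{equation}\label{lin}
C^b(p)=\bigl\langle(\phi-\mu f_b)|P|^2\bigr\rangle,\qquad\phi(\theta)=1+\sum_{j=1}^J\phi_j\cos j\theta.
\end{equation}

Here, $\phi(\theta)$ is the cost of driving a price cycle of frequency $\theta$, and $\mu f_b(\theta)$ is the part that momentum traders pay. The controller can move cost from one frequency to another. However, it cannot change the average $\langle\phi\rangle=1$, because it reacts one period late. This suggests measuring uncertainty by
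\[
w(\B)=\Bigl\langle\max_{b\in\B}f_b\Bigr\rangle.
\]

\begin{theorem}\label{T1}
Let $\B$ be a compact subset of $\ell^1$. If $\mu w(\B)<1$, a time-independent linear control with finite memory strictly protects $\B$. If $\mu w(\B)>1$, no differentiable control protects $\B$.
\end{theorem}

\begin{proof}
Suppose that $2\varepsilon:=1-\mu w(\B)>0$. The function $h=\mu\max_bf_b+2\varepsilon$ is continuous and even, and $\langle h\rangle=1$. Its Fej\'er means are cosine polynomials with constant term $1$, and they converge uniformly to $h$. Take one of them, $\phi$, with $\phi\ge h-\varepsilon$. Eq.\,(\ref{lin}) gives $C^b(p)\ge\varepsilon A$ for each $b\in\B$.

Conversely, suppose that a differentiable control protects $\B$. By Proposition \ref{P1}, $m_n(0)=0$ and $C^b(tp)/t^2\ge0$ for $t\ne0$. Letting $t\to0$ gives
\[
A-\sum_{1\le j<n\le N}m_{nj}p_np_j\ge\mu\,b\cdot S,
\]
where $m_{nj}=(\partial m_n/\partial p_j)(0)$. I apply this inequality to $p_n=\cos n\theta$ and to $p_n=\sin n\theta$, add the results, and divide by $N$:
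\[
\begin{split}
&1-\frac1N\sum_{1\le j<n\le N}m_{nj}\cos(n-j)\theta\\
&\qquad\ge\mu\sum_kb_k\left[\Bigl(1-\frac kN\Bigr)^{+}\cos k\theta-\Bigl(1-\frac{k+1}N\Bigr)^{+}\cos(k+1)\theta\right].
\end{split}
\]
The left side does not depend on $b$ and has average $1$. The right side differs from $\mu f_b(\theta)$ by at most $2\mu\sum_k|b_k|\min\{1,(k+1)/N\}$, which tends to zero uniformly on the compact set $\B$. Maximizing over $b$, averaging over $\theta$, and letting $N\to\infty$, I obtain $1\ge\mu w(\B)$.
\end{proof}

\begin{corollary}\label{box}
Let
\[
c_k=\frac{2k+1}{2\pi k(k+1)}\cot\frac{\pi}{4k+2}.
\]
A linear control strictly protects a box if $\mu\sum_kc_k\Delta_k<1$. No differentiable control protects it if $\mu\sum_kc_k\Delta_k>1$. For an interval, the threshold is $\mu\Delta=4\pi/(3\sqrt3)$.
\end{corollary}

\begin{proof}
The Appendix shows that $c_k=\langle|g_k|\rangle/2$. These numbers are positive and tend to $4/\pi^2$, so $\sum_kc_k\Delta_k$ converges if and only if $\sum_k\Delta_k$ does. In that case, the box with center zero is compact in $\ell^1$ and $\max_bf_b=\sum_k\Delta_k|g_k|/2$, so Theorem \ref{T1} applies. Otherwise, apply it to a sub-box with a sufficiently large finite number of lags. Finally, $c_1=3\sqrt3/(4\pi)$.
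\end{proof}

For one lag, $g_1=(1-\cos\theta)(1+2\cos\theta)$. Thus, underestimating $\beta$ subsidizes cycles longer than three periods, and overestimating it subsidizes shorter cycles. The controller must cover both ranges from the same fixed average.

A simple control achieves most of the attainable width. The inequality $|t|\le(1+t^2)/2$ with $t=1+2\cos\theta$ gives $|g_1|\le1-(\cos\theta+\cos3\theta)/2$. By Eq.\,(\ref{lin}),
\[
m_n=\frac{\mu\Delta}{4}(p_{n-1}+p_{n-3})-\mu\beta^0d_{n-1}
\]
strictly protects the interval whenever $\mu\Delta<2$.

Theorem \ref{T1} also covers a controller who knows the shape of the rule but has no bound on the traders' memory.

\begin{corollary}
Let $\B$ consist of all finitely supported rules with $\bar\beta\ge b_1\ge b_2\ge\cdots\ge0$. If $\mu\bar\beta<1$, the control $m_n=-\mu\bar\beta p_{n-1}$ strictly protects $\B$. If $\mu\bar\beta>1$, no differentiable control protects $\B$.
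\end{corollary}

\begin{proof}
For each $b\in\B$,
\[
f_b=\sum_{L\ge1}(b_L-b_{L+1})\bigl(\cos\theta-\cos(L+1)\theta\bigr)\le\bar\beta(1+\cos\theta).
\]
Eq.\,(\ref{lin}) gives the first claim. For the second, let $\B_K$ consist of the rules that equal $\bar\beta$ up to some lag $L\le K$ and vanish thereafter. If $\theta/\pi$ is irrational, $\max_{b\in\B_K}f_b(\theta)$ increases to $\bar\beta(1+\cos\theta)$ as $K\to\infty$. Hence, $w(\B_K)\to\bar\beta$, and Theorem \ref{T1} applies for large $K$.
\end{proof}

\section{The Results with General Controls}

This section drops differentiability. The controller can then respond to the shape of a price path, however small its amplitude.

Such a controller can recognize a regular cycle, so the relevant paths are those that cannot be forecast at all. A \textit{fair path} is a random path of fixed length that takes finitely many values and satisfies $\E(p_n\mid p_1,\ldots,p_{n-1})=0$ for each $n$. On a fair path, $\E\sum_nm_np_n=0$ for every control. Let
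\[
v(\B)=\sup\frac{\E\sup_{b\in\B}b\cdot S}{\E A},
\]
where the outer supremum is over all fair paths with $\E A>0$.

\begin{proposition}\label{dual}
If $\mu v(\B)<1$, some control strictly protects $\B$. If $\mu v(\B)>1$, no control protects $\B$.
\end{proposition}

\begin{proof}
The proof is in Appendix \ref{Adual}.
\end{proof}

Proposition \ref{dual} applies the known correspondence between martingale inequalities and pathwise inequalities (Burkholder, 1984; Beiglb\"ock and Nutz, 2014). The remaining task is to find which sets meet its condition.

\subsection{The model with many lags}

Let $S^{(n)}$ denote the vector $S$ of the path $(p_1,\ldots,p_n)$, with $S^{(0)}=0$. I define
\[
X_n=(d_{n-1},d_{n-2},\ldots),\qquad T_n=\|X_n\|_2^2,\qquad\gamma_n=\frac{S^{(n-1)}\cdot X_n}{T_n},
\]
where $0/0=0$. The number $\gamma_n$ depends only on past prices. It is a forecast of $p_n$ that weights each past price change by the sample cross-moment at its lag.

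\begin{theorem}\label{T2}\mbox{}
\begin{enumerate}
\item Suppose that $\|b-b^0\|_2\le\rho$ for each $b\in\B$ and that $\sqrt2\mu\rho<1$. Then, the control
\begin{equation}\label{adapt}
m_n=\frac{\mu\rho}{\sqrt2}(p_{n-1}-2\gamma_n)-\mu\xi_n^{b^0}
\end{equation}
strictly protects $\B$. In particular, a box can be strictly protected if $\mu^2\sum_k\Delta_k^2<2$.
\item No control protects a box with $\mu^2\sum_k\Delta_k^2>16$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b^0=0$.

1. We have $S^{(n)}=S^{(n-1)}+p_nX_n$ and $T_n\ge T_{n-1}$. Moreover, $T_n=0$ implies $S^{(n)}=0$. Expanding the square gives\footnote{Dividing a square by an increasing process is a familiar step in proofs of Davis's inequality. See, e.g., Burkholder (2002).}
\[
\frac{\|S^{(n)}\|_2^2}{T_n}\le\frac{\|S^{(n-1)}\|_2^2}{T_{n-1}}+2\gamma_np_n+p_n^2.
\]
Hence, $\|S\|_2^2/T_N\le A+2\sum_n\gamma_np_n$. In addition,
\begin{equation}\label{TN}
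\frac{T_N}{2}\le\frac12\sum_{n=1}^Nd_n^2\le A-\sum_{n=1}^Np_np_{n-1}.
\end{equation}
By the inequality of arithmetic and geometric means,
\[
\sqrt2\,\|S\|_2\le\frac{\|S\|_2^2}{T_N}+\frac{T_N}2\le2A-\sum_{n=1}^N(p_{n-1}-2\gamma_n)p_n.
\]
Therefore, for each $b\in\B$,
\[
\mu\,b\cdot S\le\mu\rho\|S\|_2\le\sqrt2\mu\rho A-\sum_{n=1}^Nm_np_n.
\]
Eq.\,(\ref{cost}) yields $C^b(p)\ge(1-\sqrt2\mu\rho)A$. For a box, take $\rho^2=\sum_k\Delta_k^2/4$.

2. Let $\delta_k=\Delta_k/2$, and choose $K$ such that $r=(\sum_{k\le K}\delta_k^2)^{1/2}>2/\mu$. Let $\eta_0,\ldots,\eta_K$ be independent and uniform on $\{-1,1\}$. Consider the fair path
\[
p_1=r\eta_0,\qquad p_{k+1}=\delta_k\eta_k\quad(1\le k\le K),
\]
for which $A=2r^2$. For each realization, the box contains the rule with $b_k=\delta_k\eta_0\eta_k$ for $k\le K$ and $b_k=0$ for $k>K$. The only term of $S_k=\sum_np_n(p_{n-k}-p_{n-k-1})$ that is correlated with $\eta_0\eta_k$ is $p_{k+1}p_1$. Hence, $\E(b_kS_k)=r\delta_k^2$ for $k\le K$, and $\E(b\cdot S)=r^3$. It follows that $v(\B)\ge r/2>1/\mu$, and Proposition \ref{dual} applies.
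\end{proof}

The constants in Theorem \ref{T2} do not depend on the number of lags. Applying it and Corollary \ref{box} to $\Delta_k=\bar\beta k^{-\alpha}$ gives the following comparison.

\begin{corollary}
Fix $\alpha$, and consider the set of rules with $0\le b_k\le\bar\beta k^{-\alpha}$ for each $k$. A differentiable control protects this set for some $\bar\beta>0$ if and only if $\alpha>1$. A general control protects it for some $\bar\beta>0$ if and only if $\alpha>1/2$.
\end{corollary}

Thus, when $1/2<\alpha\le1$, arbitrarily weak trend following defeats every linear control, whereas control (\ref{adapt}) succeeds for small $\bar\beta$.

\subsection{The model with one lag}

I now turn to the momentum traders of Ohashi (2022). For a wide interval, manipulation takes only three periods, even against a controller who gives up stabilization.

\begin{proposition}\label{three}
If $\mu\Delta>3$, each control with $u_1=0$ leaves a profitable round trip of at most three periods at one of the endpoints of the interval.
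\end{proposition}

\begin{proof}
After translation and a change in the unit of quantity, $\mu=1$ and the endpoints are $\pm\delta$ with $\delta>3/2$. Let $y_1=1$, so that $p_1=1$. If $\beta=\delta$, selling in period 2 earns $m_2+\delta-2$. Hence, I may assume that $m_2\le2-\delta$.

For $\beta=\pm\delta$, let the speculator move to the position $a=-\beta-1/2$ in period 2 and close it in period 3. Then,
\[
p_2=x:=m_2-\tfrac32\le\tfrac12-\delta
\]
at both endpoints, so $m_3$ is also the same at both. Next,
\[
p_3=m_3+\beta(x-1)-a=m_3-\tfrac12(x-1)-xa.
\]
The profit is $(p_2-p_1)+a(p_3-p_2)=x-1+ta-xa^2$, where $t$ does not depend on $\beta$. The two values of $a$ have opposite signs. Weight them so that $a$ has mean zero; then, $a^2$ has mean $\delta^2-1/4$. The mean profit is
\[
-x\left(\delta^2-\tfrac54\right)-1\ge\left(\delta-\tfrac12\right)\left(\delta^2-\tfrac54\right)-1>0.
\]
Hence, one of the two round trips is profitable.
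\end{proof}

For an interval with center zero, $v(\B)=\Delta v_1/2$, where $v_1$ is the least constant such that all fair paths satisfy
\[
\E\left|\sum_np_n(p_{n-1}-p_{n-2})\right|\le v_1\,\E\sum_np_n^2.
\]
The prices on a fair path are uncorrelated, so Eq.\,(\ref{fourier}) gives $v_1\le\langle|g_1|\rangle=3\sqrt3/(2\pi)$. This bound corresponds to the linear threshold. To approach it, a path would have to consist almost entirely of slow cycles or almost entirely of fast cycles. The proof of the next result shows that such paths are too predictable to be fair.

\begin{proposition}\label{gap}
$v_1<3\sqrt3/(2\pi)$.
\end{proposition}

\begin{proof}
The proof is in Appendix \ref{Agap}.
\end{proof}

\begin{theorem}\label{T3}
There is an absolute constant $\kappa$ with
\[
\frac{4\pi}{3\sqrt3}<\kappa\le3
\]
such that some control strictly protects an interval if $\mu\Delta<\kappa$, and no control protects it if $\mu\Delta>\kappa$.
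\end{theorem}

\begin{proof}
By Proposition \ref{dual}, $\kappa=2/v_1$ is the threshold. Proposition \ref{gap} gives the lower bound. A protecting control has $u_1=0$ by Proposition \ref{P1}, so Proposition \ref{three} gives the upper bound.
\end{proof}

Finally, suppose that $\xi_n=\beta_nd_{n-1}$, where $(\beta_n)$ is an unknown sequence in the interval. Definitions \ref{def} and \ref{strict} and the proof of Proposition \ref{P1} apply without change, with these sequences as the rules and $\sum_np_n\xi_n$ in place of $b\cdot S$.

\begin{proposition}\label{drift}
If $\mu\Delta<\sqrt2$, the linear control
\[
m_n=\frac{\mu\Delta}{2\sqrt2}\,p_{n-1}-\mu\beta^0d_{n-1}
\]
strictly protects the set of all sequences $(\beta_n)$ in the interval. If $\mu\Delta>\sqrt2$, no control protects this set.
\end{proposition}

\begin{proof}
Let $\beta^0=0$. From $\sqrt2|p_nd_{n-1}|\le p_n^2+d_{n-1}^2/2$ and Eq.\,(\ref{TN}),
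\[
\mu\sum_np_n\xi_n\le\frac{\mu\Delta}{2\sqrt2}\Bigl(2A-\sum_np_np_{n-1}\Bigr).
\]
Hence, the cost (\ref{cost}) is at least $(1-\mu\Delta/\sqrt2)A$.

Conversely, suppose that a control protects the set. Take independent uniform signs $\eta_n$. Let $p_1=\eta_1$, let $p_n=\eta_nd_{n-1}/\sqrt2$ for $2\le n\le N$, and let $\beta_n=\eta_n\Delta/2$. This path is fair, and $p_n\xi_n=\Delta p_n^2/\sqrt2$ for $n\ge2$. By Proposition \ref{P1}, the cost is nonnegative for each realization. Taking expectations gives
\[
\E A\ge\frac{\mu\Delta}{\sqrt2}(\E A-1).
\]
For $n\ge2$, induction gives $\E p_n^2=(\E p_{n-1}^2+\E p_{n-2}^2)/2\ge1/2$. Thus, $\E A\to\infty$ as $N\to\infty$, and $\mu\Delta\le\sqrt2$.
\end{proof}

\section{Concluding remarks}

In this model, a controller can offset known momentum of any strength. What limits market control is the controller's error about momentum, measured against the market depth $1/\mu$. Under linear control, the errors at different lags accumulate. A controller who estimates the pattern of prices during the manipulation needs only their sum of squares to be small, and for boxes this requirement cannot be weakened by more than a constant factor.

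I have not determined the value of $\kappa$, the best constants in Theorem \ref{T2}, or what happens exactly at the thresholds. The proof of Theorem \ref{T3} gives no formula for a control that beats the linear threshold.

The model also has limitations. The impossibility results use a speculator who can choose real order sizes, and I do not claim them for the unit orders of the trading game. There is no noise, and the controller neither randomizes nor faces a budget constraint. When $\lambda\ge2\mu$, the controls stabilize the price, but their orders need not vanish. Noise trading would give the controller data on momentum even without speculation, and its effect on the thresholds remains to be studied.

\appendix
\section*{Appendix}

\section{The constants $c_k$}

On $(0,\pi)$, the function $g_k(\theta)=2\sin((k+\frac12)\theta)\sin(\theta/2)$ changes sign exactly at $\theta_j=2\pi j/(2k+1)$, $j=1,\ldots,k$. Its antiderivative
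\[
F(\theta)=\frac{\sin k\theta}{k}-\frac{\sin(k+1)\theta}{k+1}
\]
vanishes at $0$ and $\pi$. Because $k\theta_j=\pi j-\theta_j/2$ and $(k+1)\theta_j=\pi j+\theta_j/2$,
\[
F(\theta_j)=(-1)^{j+1}\frac{2k+1}{k(k+1)}\sin\frac{\pi j}{2k+1}.
\]
These values alternate in sign, and $\sum_{j=1}^k\sin\frac{\pi j}{2k+1}=\frac12\cot\frac{\pi}{4k+2}$. Hence,
\[
\langle|g_k|\rangle=\frac2\pi\sum_{j=1}^k|F(\theta_j)|=\frac{2k+1}{\pi k(k+1)}\cot\frac{\pi}{4k+2}=2c_k.
\]

\section{Theorem 13.7 of Rudin (1987)}

I use the following form of Runge's theorem. Let $I\subset\mathbb C$ be compact with connected complement. Then, each function that is holomorphic on an open set containing $I$ is a uniform limit of polynomials on $I$. In particular, this applies to $1/z$ on a proper closed subset of the unit circle.

\section{Proofs of Propositions}

\subsection{Proof of Proposition \ref{dual}}\label{Adual}

Suppose that a control protects $\B$. By Proposition \ref{P1},
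\[
\mu\sup_{b\in\B}b\cdot S\le A-\sum_nm_np_n
\]
for each path. Taking expectations on a fair path gives $\mu v(\B)\le1$.

Now suppose that $\mu v(\B)<1$. For each path $p$, including the empty path, let
\[
G(p)=\mu\Bigl(\sup_{b\in\B}b\cdot S-v(\B)A\Bigr),\qquad V(p)=\sup_{p'}\E\,G(p,p'),
\]
where $(p,p')$ denotes $p$ followed by a fair path $p'$ of any length, including zero. Then, $V\ge G>-\infty$, and $V(\emptyset)=0$ by the definition of $v(\B)$.

Let $x'<0<x$. One fair continuation of $p$ draws the next price from $\{x,x'\}$ with mean zero and then follows any fair continuation of the resulting path. The two branches can be given the same length, because appending zeros does not change $G$. Hence,
\[
V(p)\ge\frac{-x'}{x-x'}V(p,x)+\frac{x}{x-x'}V(p,x').
\]
Similarly, $V(p)\ge V(p,0)$. By induction on the length, $V$ is finite on every path. Rearranging gives
\[
\frac{V(p,x)-V(p)}{x}\le\frac{V(p,x')-V(p)}{x'}.
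\]
Choose a number $-m(p)$ between the supremum of the left side over $x>0$ and the infimum of the right side over $x'<0$. Then, $V(p,x)\le V(p)-m(p)x$ for each real $x$.

Let $m_n=m(p_1,\ldots,p_{n-1})$. Summing along a path gives $G(p)\le V(p)\le-\sum_nm_np_n$. By Eq.\,(\ref{cost}), $C^b(p)\ge(1-\mu v(\B))A$ for each $b\in\B$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{gap}}\label{Agap}

Write $g=g_1$, $c=\langle|g|\rangle=3\sqrt3/(2\pi)$, and $\varepsilon=c/16$. For a random variable $Z$, let $\|Z\|=(\E Z^2)^{1/2}$.

\medskip\noindent\textit{Step 1: Two forecasting rules.}
For $s\in\{-1,1\}$, the set $I_s=\{e^{i\theta}\mid sg(\theta)\ge0\}$ is a proper closed subset of the unit circle. By Runge's theorem, there is a polynomial $R_s(z)=\sum_jr_{s,j}z^j$ with $|1-zR_s(z)|<\varepsilon$ on $I_s$. Because $I_s$ is invariant under conjugation, I can make the coefficients real by replacing $R_s(z)$ with $(R_s(z)+\overline{R_s(\bar z)})/2$.

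On the compact subset of the circle where $|1-zR_s(z)|\ge\varepsilon$, the continuous function $|g|-sg$ is positive. Hence, there is a constant $M\ge0$ such that
\begin{equation}\label{runge}
|1-e^{i\theta}R_s(e^{i\theta})|^2\le\varepsilon^2+M\bigl(|g(\theta)|-sg(\theta)\bigr)
\end{equation}
for each $\theta$ and both values of $s$. Neither $R_s$ nor $M$ depends on any path.

\medskip\noindent\textit{Step 2: A nearly extremal path has small forecast errors.}
Take a fair path of length $N$, scaled so that $\E A=1$. Its prices are uncorrelated, so $\E|P(\theta)|^2=1$ for each $\theta$. Let $\sigma=1$ if $S_1\ge0$ and $\sigma=-1$ otherwise. By Eq.\,(\ref{fourier}),
\[
\tau:=c-\E|S_1|=\E\bigl\langle(|g|-\sigma g)|P|^2\bigr\rangle\ge0.
\]
For $n\le N$, let
\[
e_n=p_n-\sum_jr_{\sigma,j}\,p_{n-1-j},
\]
so that $e_n=0$ for $n\le0$. These numbers are Fourier coefficients of $(1-e^{i\theta}R_\sigma(e^{i\theta}))P(\theta)$. Bessel's inequality and Eq.\,(\ref{runge}) give
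\begin{equation}\label{err}
\sum_{n=1}^N\|e_n\|^2\le\varepsilon^2+M\tau.
\end{equation}

\medskip\noindent\textit{Step 3: Small errors make $\E|S_1|$ small.}
Let $\E_j$ denote the expectation conditional on $p_1,\ldots,p_j$, and let $\sigma_j=\E_j\sigma$. Because $\sigma$ takes only the values $\pm1$, I can write
\[
p_n=l_n+\sigma h_n+e_n,
\]
where $l_n$ and $h_n$ are functions of $p_1,\ldots,p_{n-1}$. Subtracting conditional expectations from this identity gives
\begin{align}
p_n&=(\sigma-\sigma_{n-1})h_n+(e_n-\E_{n-1}e_n),\label{before}\\
0&=(\sigma-\sigma_j)h_n+(e_n-\E_je_n)\qquad(n\le j\le N).\label{after}
\end{align}
Eq.\,(\ref{after}) implies $\|(\sigma-\sigma_j)h_n\|\le\|e_n\|$. I multiply Eq.\,(\ref{before}) by $\sigma-\sigma_j$ and use $|\sigma-\sigma_{n-1}|\le2$ and $|\sigma-\sigma_j|\le2$ to obtain
\[
\|(\sigma-\sigma_j)p_n\|\le4\|e_n\|\qquad(n\le j\le N).
\]
Because the path is fair, $\E(\sigma_{n-1}p_nd_{n-1})=0$. Therefore,
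\[
\begin{split}
\E|S_1|&=\sum_{n=1}^N\E\bigl[p_n(\sigma-\sigma_{n-1})(p_{n-1}-p_{n-2})\bigr]\\
&\le4\sum_{n=1}^N\|p_n\|\bigl(\|e_{n-1}\|+\|e_{n-2}\|\bigr)
\le8\Bigl(\sum_{n=1}^N\|e_n\|^2\Bigr)^{1/2}.
\end{split}
\]
Together with Eq.\,(\ref{err}), this yields
\[
c-\tau\le\left(\frac{c^2}{4}+64M\tau\right)^{1/2}.
\]
This inequality is false at $\tau=0$. By continuity, it implies $\tau\ge\tau_0$ for some $\tau_0>0$ that depends only on $c$ and $M$. Hence, $v_1\le c-\tau_0<c$. \hfill$\blacksquare$

\section*{References}
\begin{enumerate}
\item Alfonsi,\,A., Schied,\,A., and Slynko,\,A., 2012. Order book resilience, price manipulation, and the positive portfolio problem. SIAM J. Financ. Math. 3, 511--533.
\item Anderson,\,B.\,D.\,O., Dasgupta,\,S., Khargonekar,\,P., Kraus,\,F.\,J., and Mansour,\,M., 1990. Robust strict positive realness: characterization and construction. IEEE Trans. Circuits Syst. 37, 869--876.
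\item Beiglb\"ock,\,M., and Nutz,\,M., 2014. Martingale inequalities and deterministic counterparts. Electron. J. Probab. 19. arXiv:1401.4698.
\item Bode,\,H.\,W., 1945. \textit{Network Analysis and Feedback Amplifier Design}. Van Nostrand, New York.
\item Burkholder,\,D.\,L., 1984. Boundary value problems and sharp inequalities for martingale transforms. Ann. Probab. 12, 647--702.
\item Burkholder,\,D.\,L., 2002. The best constant in the Davis inequality for the expectation of the martingale square function. Trans. Amer. Math. Soc. 354, 91--105.
\item De Long,\,J.\,B., Shleifer,\,A., Summers,\,L.\,H., and Waldmann,\,R.\,J., 1990. Positive feedback investment strategies and destabilizing rational speculation. J. Finance 45, 379--395.
\item Ho,\,D., 2026. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.
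\item Huberman,\,G., and Stanzl,\,W., 2004. Price manipulation and quasi-arbitrage. Econometrica 72, 1247--1275.
\item Ohashi,\,Y., 2011. Price manipulation with positive feedback traders. Working paper.
\item Ohashi,\,Y., 2022. A model of financial market control. arXiv:2205.01260.
\item Rantzer,\,A., 2021. Minimax adaptive control for a finite set of linear systems. arXiv:2011.10814.
\item Rudin,\,W., 1987. \textit{Real and Complex Analysis}, third edition. McGraw-Hill, New York.
\end{enumerate}

\end{document}
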